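\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
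\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\fB}{\mathfrak B}
\newcommand{\sT}{\mathsf T}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The Hard Thermal Loop Limit]{The Hard Thermal Loop Limit of Equilibrium Fluctuations in the Three-Dimensional Lattice Abelian Higgs Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{82C05, 35Q83, 35R60, 60F05, 81T25}
\keywords{Hard thermal loops; Vlasov--Maxwell system; Gibbs measures; Boltzmann--Gibbs principle; Volterra kernels}

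\begin{document}

\begin{abstract}
We derive the hard thermal loop effective theory of scalar electrodynamics from the Hamiltonian dynamics of the noncompact lattice Abelian Higgs model in three dimensions. There is one scalar field, the data are drawn from the Gibbs measure, and the gauge coupling \(g\) tends to zero, as it does in the continuum limit at fixed charge and temperature. The scalar potential is of order \(g^2\), with mass coefficient asymptotically at or above an explicit critical value. The torus is much larger than \(1/g\), and the constant modes of the gauge field are removed. On the length and time scale \(1/g\), the electromagnetic field and the Wigner function of the charge converge jointly, in finite-dimensional distributions, to a stationary Gaussian solution of the linearized Vlasov--Maxwell system
\[
 \partial_tB=-\curl E,\qquad \partial_tE=\curl B-\int vW\dd m,\qquad
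 (\partial_t+v\cdot\nabla)W=v\cdot E .
\]
Here \(v\) is the lattice group velocity and \(m\) is an explicit measure on the Brillouin zone. The fluctuations at any time are asymptotically linear functions of the initial ones. As consequences we obtain the nonlocal Volterra response, the plasma frequency and the Debye mass predicted in the physics literature.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the paracontrolled approach to stochastic wave equations \cite{GKO}, a slowly varying function \(w\) interacts with the rough part of the solution through random operators
\begin{equation}\label{eq:block}
 w\longmapsto I(w<\Psi)\circ\Psi' ,
\end{equation}
where \(I\) is a Duhamel integral and \(\Psi,\Psi'\) are Gaussian waves. Zhao \cite{Zhao} splits \eqref{eq:block} into a deterministic Volterra multiplier and a centered second chaos. The chaos is shown to converge in a window of regularities, which requires the total number \(\Gamma\) of derivatives gained by the three factors to exceed \(d/2\). The Volterra multiplier must either be summable over dyadic scales, as it is for two distinct speeds \cite{Zhao,ZhaoColor}, or be subtracted. The subtraction is in general nonlocal in space and time, so a local Hamiltonian cannot provide it. This leaves open what a local system does when its Volterra multiplier diverges.

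Gauge theory at positive temperature is the basic example. Linearizing the current \(\im(\bar\phi D\phi)\) in the vector potential around a thermal wave \(\Psi\) formally produces \(I(A<\nabla\Psi)\circ\nabla\bar\Psi\). The speeds coincide and \(\Gamma=1\). Bringmann and Rodnianski \cite{BR} showed that already in two dimensions the current of a free wave of this regularity has divergent variance.

In physics the divergent Volterra term is called a \emph{hard thermal loop}. Braaten and Pisarski \cite{BP} argued that it must be resummed, and the resummed theory takes the form of a linearized Vlasov equation \cite{BI}. B\"odeker, McLerran and Smilga \cite{BMS} computed the loop for classical lattice scalar electrodynamics and observed that it is nonlocal and retains the anisotropy of the lattice. Arnold \cite{Arnold} wrote down the corresponding lattice Vlasov theory, which is used to interpret real-time simulations of hot gauge fields; see also \cite{ANW}. These derivations are formal. We know of no earlier proof that the nonlinear lattice dynamics has this limit.

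We give such a proof for the three-dimensional Abelian Higgs model. In lattice units the Hamiltonian is
\begin{equation}\label{eq:H}
 H=\frac12\sum_x\bigl(|E|^2+|B|^2+|\pi|^2+|D\phi|^2\bigr)
   +g^2\sum_x\Bigl(\frac\gamma2|\phi|^2+\frac\lambda4|\phi|^4\Bigr),
\end{equation}
where \(D\) is the covariant difference with charge \(g\). The initial law is proportional to \(e^{-H}\), and the evolution is deterministic. With \(\mathrm dk\) the normalized Haar measure on \(\T^3=(\R/2\pi\Z)^3\), put
\begin{equation}\label{eq:omega}
 \omega(k)^2=\sum_{l=1}^32(1-\cos k_l),\qquad v=\nabla\omega=\frac{\sin k}{\omega},\qquad
 \mathrm dm=\frac{2\dd k}{\omega^2},\qquad \Sigma=\int\frac{\mathrm dk}{\omega^2}.
\end{equation}
Suppose that \(\lambda>0\), and that \(\gamma\) is bounded and asymptotically at least \(-(4\lambda+3)\Sigma\). Theorem~\ref{thm:main} says that, as \(g\to0\), the fluctuations on the space-time scale \(1/g\) are Gaussian and solve
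\begin{equation}\label{eq:VM}
\begin{gathered}
 \partial_tB=-\curl E,\qquad \partial_tE=\curl B-\int vW\dd m,\qquad
 (\partial_t+v\cdot\nabla_X)W=v\cdot E,\\
 \dv B=0,\qquad \dv E=\int W\dd m .
\end{gathered}
\end{equation}
The field \(W(t,X,k)\) is the limit of the Wigner function of the charge. Eliminating it gives Maxwell's equations with the memory kernel
\begin{equation}\label{eq:K}
 \mathsf K(t,q)=\int v\otimes v\,\cos(t\,v\cdot q)\dd m .
\end{equation}
Thus the divergent Volterra term sets a new scale, and on that scale it is as large as the wave operator.

The main difficulty is one of size. A fluctuation field is a sum over \(g^{-3}\) sites with prefactor \(g^{3/2}\), so it is a signal of size \(g^{3/2}\) per site. The nonlinear corrections have the larger size \(g\). The proof has three steps.

First, a Fisher information estimate couples the Gibbs measure to a free field with gradient error \(O(g)\) per site, uniformly in the volume. This disposes of quartic terms in the equations of motion. Second, we write each cubic term, up to quartic errors, as a divergence with respect to the interacting measure. Its size is then controlled by a local expectation. Third, the three-wave resonances have measure zero, so each Wick-ordered cubic term is close to a time derivative in the resulting norm. Only the contractions survive, and they give \eqref{eq:VM}. No Picard expansion of the flow is used.

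The closest rigorous results are of three kinds. Linearized Vlasov equations have been derived for particles in the mean-field scaling \cite{BH,DJ}, and free transport of Wigner functions for harmonic lattices \cite{Mielke}. For weakly nonlinear Schr\"odinger equations, Lukkarinen and Spohn \cite{LS} and Deng and Hani \cite{DH} reach the longer collisional time scale, in homogeneous settings and by diagrammatic expansions. For the quadratic wave equation beyond the variance blowup threshold of \cite{OO}, Li, Li, Liu, Oh and Tzvetkov \cite{LLLOT} show that a divergent centered chaos, multiplied by a vanishing constant, becomes a Gaussian forcing. Their limit has no memory term.

Several of our tools are borrowed. The third step above is a Boltzmann--Gibbs principle in the sense of Brox and Rost \cite{BrRo}; see \cite{Spohn}. The Gaussian bound on the gauge field is due to Brydges, Fr\"ohlich and Seiler \cite{BFS}. The moment bound on the scalar field uses stochastic quantization as in \cite{DPD,GH}. The central limit theorem uses the integration by parts form of Stein's method \cite{NP}.

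The model and the theorem are in Section~\ref{sec:setting}, and the proof is in Section~\ref{sec:proof}. Section~\ref{sec:volterra} derives the Volterra response. Appendix~\ref{app:condensate} shows that the condition on \(\gamma\) excludes a condensate.

\section{Setting and main theorem}\label{sec:setting}

\subsection{Lattice fields and the Gibbs dynamics}
Let \(\Lambda=(\Z/n\Z)^3\), with unit vectors \(\hat l\). Write \(\nabla_lh(x)=h(x+\hat l)-h(x)\), \(\dv=-\nabla^*\) and \(\Delta=\dv\nabla\). The lattice curl is formed with forward differences. We identify \(\C\) with \(\R^2\) and use the real inner product \(\la h,h'\ra=\re\sum_x\bar h\cdot h'\), with norm \(\|h\|\). The spatial mean of \(h\) is \(h_\Lambda\). The operator \(G\) inverts \(-\Delta\) on functions of mean zero and vanishes on constants. Let \(\sT\) be the space of real vector fields with zero divergence and zero mean.

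We use the Coulomb gauge. The positions are \((A,\phi)\in\sT\times\C^\Lambda\), and the conjugate momenta are \((E^\perp,\pi)\in\sT\times\C^\Lambda\). Define
\[
\begin{gathered}
 \rho=g\im(\bar\phi\pi),\qquad a=G\rho,\qquad E=E^\perp-\nabla a,\qquad B=-\curl A,\\
 D_l\phi(x)=e^{-\ii gA_l(x)}\phi(x+\hat l)-\phi(x),\qquad
 j_l(x)=\im\bigl(\overline{\phi(x)}D_l\phi(x)\bigr),\qquad M=D^*D .
\end{gathered}
\]
The sign of \(A\) is chosen so that \(E^\perp\) is its momentum. Let \(H\) be given by \eqref{eq:H}, let \(L\) be the derivative along its flow, and put \(Q=\gamma+\lambda|\phi|^2\). Hamilton's equations give \(L\rho=g\dv j\) and
\begin{equation}\label{eq:motion}
\begin{aligned}
 LA&=E+\nabla a,& LE&=\Delta A+g(j-j_\Lambda),& \dv E&=\rho-\rho_\Lambda,\\
 L\phi&=\pi+\ii ga\phi,& L\pi&=-M\phi-g^2Q\phi+\ii ga\pi .
\end{aligned}
\end{equation}
The means \(j_\Lambda\) and \(\rho_\Lambda\) appear because the constant modes of the gauge field have been removed. For \(\lambda>0\) the Hamiltonian is coercive. The flow is therefore global, and it preserves the probability measure \(\mu\) with density proportional to \(e^{-H}\).

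\begin{assumption}[Scaling regime]\label{ass:regime}
The constant \(\lambda>0\) is fixed. Limits are taken along a sequence of parameters \((g,n,\gamma)\), with \(g>0\), such that
\[
 g\to0,\qquad gn\to\infty,\qquad \sup|\gamma|<\infty,\qquad
 \liminf\gamma\ge\gamma_c:=-(4\lambda+3)\Sigma .
\]
\end{assumption}

There is no upper bound on \(n\). We identify \(\Lambda\) with a cube centered at the origin. It eventually contains the support of \(f(g\,\cdot)\) for each \(f\in C_c^\infty(\R^3)\).

\subsection{Fluctuation fields}
A \emph{symbol} is a real function \(\sigma(X,k)=\sum_z\sigma_z(X)e^{\ii k\cdot z}\), where the sum over \(z\in\Z^3\) is finite and \(\sigma_z\in C_c^\infty(\R^3)\). Its Weyl quantization is the Hermitian matrix
\[
 \Op(\sigma)h(x)=\sum_z\sigma_z\bigl(g(x+z/2)\bigr)h(x+z).
\]
Let \(\cS_+\) and \(\cS_-\) be the symbols that are even and odd in \(k\). The matrix is real for \(\sigma\in\cS_+\). For \(\sigma\in\cS_-\) it is imaginary and has zero diagonal.

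For \(e,b\in C_c^\infty(\R^3;\R^3)\), \(r\in\cS_+\) and \(s\in\cS_-\), set
\begin{equation}\label{eq:fields}
\begin{gathered}
 \cE(e)=g^{3/2}\la E,e(g\,\cdot)\ra,\qquad \cB(b)=g^{3/2}\la B,b(g\,\cdot)\ra,\\
 \cW^\phi(s)=g^{3/2}\la\Op(s)\phi,M\phi\ra,\qquad \cW^\pi(s)=g^{3/2}\la\Op(s)\pi,\pi\ra,\\
 \cW(r+2\omega s)=g^{3/2}\la\ii\Op(r)\phi,\pi\ra-\cW^\phi(s)-\cW^\pi(s).
\end{gathered}
\end{equation}
To interpret the last line, take \(A=0\) and put \(\psi_\pm=\omega\hat\phi\pm\ii\hat\pi\). The charge carried by waves of velocity \(v(k)\) is \((|\psi_-(-k)|^2-|\psi_+(k)|^2)/(4\omega)\). The field \(\cW(w)\) pairs a localized version of this quantity with \(w(X,k)\).

Let \(\cD\) be the space of triples \(\xi=(e,b,w)\) with \(w=r+2\omega s\) as above, and put
\[
 \cX(\xi)=\cE(e)+\cB(b)+\cW(w).
\]
For an observable \(F\), we write \(F(t)\) for its value at microscopic time \(t/g\). In particular this defines \(\cX(t,\xi)\). The dependence on \(g\) is suppressed.

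\subsection{The linearized Vlasov--Maxwell group}
The space \(\cD\) is dense in the real Hilbert space
\[
 \cH=L^2(\R^3;\R^3)\oplus L^2(\R^3;\R^3)\oplus L^2(\mathrm dX\dd m).
\]
We write \(\|\cdot\|_m\) for the norm of the last summand. Define
\begin{equation}\label{eq:generator}
 \cG(e,b,w)=\Bigl(-\curl b+\int vw\dd m,\ \ \curl e,\ \ v\cdot\nabla_Xw-v\cdot e\Bigr).
\end{equation}
After Fourier transformation in \(X\), this is a family of skew-adjoint operators of norm \(O(1+|q|)\). Hence \(\cG\) generates an orthogonal group. Any dense subspace of the space \(\cH^1\) of vectors with one \(X\)-derivative in \(\cH\) is a core.

The evolution equations in \eqref{eq:VM} read \(\partial_t(E,B,W)=-\cG(E,B,W)\). Let \(\cH_0\) be the closed subspace defined by the two constraints in \eqref{eq:VM}, and let \(\mathsf P_0\) be the orthogonal projection onto it. The complement \(\cH_0^\perp\) is the closure of the vectors \((\nabla f,\nabla h,f)\) with \(f,h\in C_c^\infty(\R^3)\). These lie in the kernel of \(\cG\), so \(\mathsf P_0\) commutes with the group.

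\subsection{Main theorem}

\begin{theorem}[Hard thermal loop limit]\label{thm:main}
Let Assumption~\ref{ass:regime} hold, and start \eqref{eq:motion} from the Gibbs measure \(\mu\).
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item \textup{Linear evolution.} There is a constant \(C\) such that, for all \(t\in\R\) and \(\xi,\xi'\in\cD\),
\[
 \limsup\E\bigl|\cX(t,\xi)-\cX(0,\xi')\bigr|\le C\|e^{t\cG}\xi-\xi'\|_\cH .
\]
\item \textup{Gaussian limit.} For any finitely many \(t_i\in\R\) and \(\xi_i\in\cD\), the vector \((\cX(t_i,\xi_i))_i\) converges in law to a centered Gaussian vector with covariance
\[
 \bigl\la e^{t_i\cG}\xi_i,\ \mathsf P_0e^{t_{i'}\cG}\xi_{i'}\bigr\ra_\cH .
\]
\item \textup{Correlation functions.} All joint moments of the variables \(\cE(t,e)\) and \(\cB(t,b)\) converge to those of this Gaussian limit.
\end{enumerate}
\end{theorem}

The limit is the solution of \eqref{eq:VM} whose initial datum is white noise on \(\cH_0\).

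\begin{remark}[Continuum limit]
Consider the model on a fixed torus, with lattice spacing \(\epsilon\), charge \(\mathfrak e\), temperature \(T\) and quartic coupling \(\lambda\mathfrak e^2\). Rescaling gives \eqref{eq:H} with \(g^2=\mathfrak e^2T\epsilon\) and \(n\asymp\epsilon^{-1}\). The bare squared mass is \(\gamma\mathfrak e^2T/\epsilon\). The theorem therefore describes the limit \(\epsilon\to0\) on the physical scale \((\epsilon/\mathfrak e^2T)^{1/2}\). It covers a fixed bare mass, for which \(\gamma\to0\). It also covers the one-loop mass counterterm with any lower-order correction, for which \(\gamma\to\gamma_c\).
\end{remark}

\begin{remark}[Scope]
The proof gives no rate of convergence. We do not treat \(\gamma<\gamma_c\), non-abelian groups, or the collisional time scale.
\end{remark}

\section{Proof of the theorem}\label{sec:proof}

We write \(\|\cdot\|_p\) for the \(L^p\) norm of a random variable, and \(o(1)\) for a term tending to zero in \(L^1\). We may assume \(g\le1/2\) and \(gn\ge1\). Put \(G_g=(-\Delta+g^2)^{-1}\). For fixed \(x\), both \(G(x)\) and \(G_g(x)\) converge to \(\int e^{\ii k\cdot x}\omega^{-2}\dd k\). Splitting the Fourier sum at \(\omega=Kg\) gives
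\begin{equation}\label{eq:G}
 g^2\la h,Gh\ra\le K^{-2}\|h\|^2+CKg^3\sup_k|\hat h(k)|^2,\qquad K\ge1,
\end{equation}
where \(\hat h(k)=\sum_xh(x)e^{-\ii k\cdot x}\). In particular, \(g^2\la h,Gh\ra\lesssim\|h\|^2\) when \(h\) is supported on \(O(g^{-3})\) sites.

Expanding the link variables gives \(M=M_0+gM_1(A)+g^2M_2(A)+O(g^3|A|^3)\), where \(M_0=-\Delta\) and
\begin{equation}\label{eq:M}
\begin{aligned}
 M_1(A)\phi(x)&=\ii\sum_l\bigl(A_l(x)\phi(x+\hat l)-A_l(x-\hat l)\phi(x-\hat l)\bigr),\\
 M_2(A)\phi(x)&=\frac12\sum_l\bigl(A_l(x)^2\phi(x+\hat l)+A_l(x-\hat l)^2\phi(x-\hat l)\bigr).
\end{aligned}
\end{equation}
Both matrices are Hermitian. The first is imaginary and the second is real. For constant \(A\), the symbol of \(M_1(A)\) is \(-2A\cdot\sin k\). For \(A\in\sT\),
\begin{equation}\label{eq:divform}
 M_1(A)\phi=\ii\dv\Upsilon,\qquad \Upsilon_l(x)=A_l(x)\bigl(\phi(x)+\phi(x+\hat l)\bigr).
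\end{equation}

\subsection{Gaussian approximation of the Gibbs measure}

\paragraph{Integration by parts.}
Let \(V\) be a vector field on phase space, with Jacobian \(V'\), and put \(\delta V=VH-\tr V'\). All functions and vector fields below are smooth with derivatives of polynomial growth. Integration by parts gives
\begin{equation}\label{eq:ibp}
 \E[F\,\delta V]=\E[VF],\qquad
 \E(\delta V)^2=\E[V(\delta V)]=\E\bigl[H''(V,V)+\tr\bigl((V')^2\bigr)\bigr].
\end{equation}

Integrating out \(\pi\) produces the factor \(\det(1+g^2|\phi|G|\phi|)^{-1/2}\). We write it as a Gaussian integral over a real field \(\alpha\) of mean zero. The law of \((A,\phi)\) is then a marginal of the measure proportional to \(e^{-U}\), where
\begin{equation}\label{eq:U}
 U=\frac12\|\nabla A\|^2+\frac12\|\nabla\alpha\|^2+\frac12\|D\phi\|^2
 +g^2\sum_x\Bigl(\frac{\gamma+\alpha^2}2|\phi|^2+\frac\lambda4|\phi|^4\Bigr).
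\end{equation}
We take \(\alpha\) independent of the momenta given \((A,\phi)\). A variable \(Y\) has \emph{variance proxy} \(\sigma^2\) if \(\E e^{\theta Y}\le e^{\theta^2\sigma^2/2}\) for all real \(\theta\).

\begin{lemma}[Uniform moment bounds]\label{lem:moments}
Let \(h\) be deterministic.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The pairings of \(h\) with \(E,B,\pi\) have variance proxy \(\|h\|^2\). Its pairings with \(A,a,\alpha\) have variance proxy \(\la h,Gh\ra\).
\item For every finite \(p\), \(\|\phi(x)\|_p\le C_p\).
\item We have \(\|\nabla a(x)\|_2\lesssim g\) and \(\|\rho_\Lambda\|_2\lesssim gn^{-3/2}\). If \(h\in\sT\), then \(\|\la j,h\ra\|_2\lesssim\|h\|\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given \((A,\phi)\), the pair \((E,\pi)\) is a standard Gaussian vector on a linear subspace. Its conditional covariance is thus at most the identity. This also covers \(\la a,h\ra=-\la E,\nabla Gh\ra\). The field \(\alpha\) is conditionally centered Gaussian with covariance at most \(G\).

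For \(A\) we follow \cite{BFS}. Expand the nearest-neighbor part of \(e^{-\|D\phi\|^2/2}\) in a power series and integrate over \(\phi\) and \(\alpha\). The remaining weight depends on \(\phi\) only through \(|\phi|\), so each monomial in \(\phi,\bar\phi\) has a nonnegative integral. Hence the density of \(A\) with respect to the Gaussian measure \(\nu\) on \(\sT\) with covariance \(G\) is \(\sum_Jc_Je^{\ii g\la J,A\ra}\), with summable \(c_J\ge0\). For each \(J\),
\[
 \Bigl|\int e^{\la A,h\ra+\ii g\la J,A\ra}\dd\nu\Bigr|
 =\int e^{\la A,h\ra}\dd\nu\int e^{\ii g\la J,A\ra}\dd\nu .
\]
Summing gives \(\E e^{\la A,h\ra}\le\int e^{\la A,h\ra}\dd\nu\). The claims for \(A\) and \(B\) follow.

(b) Condition on \((A,\alpha)\) and put \(\widetilde M=M+g^2(1+\alpha^2)\). The Neumann series in the off-diagonal part shows that \(\widetilde M^{-1}(x,x)\le G_g(0)\le C\). Consider the Langevin equations
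\[
 \mathrm d\phi=-\bigl(\widetilde M\phi+g^2(Q-1)\phi\bigr)\dd\tau+\sqrt2\dd\mathsf w,\qquad
 \mathrm dY=-\widetilde MY\dd\tau+\sqrt2\dd\mathsf w .
\]
They are driven by the same Brownian motion, and each starts from its invariant law. For \(\phi\) this is the conditional Gibbs law. The moments of \(Y(x)\) are uniformly bounded.

Put \(u=\phi-Y\). The map \(z\mapsto|z|^{2p-2}z\) is monotone and commutes with rotations, so \(\la|u|^{2p-2}u,\widetilde Mu\ra\ge0\). Young's inequality then gives
\[
 \frac1{2p}\frac{\mathrm d}{\mathrm d\tau}\sum_x|u|^{2p}
 \le g^2\sum_x\Bigl(-\frac\lambda2|u|^{2p+2}+C_p\bigl(1+|Y|^{2p+2}\bigr)\Bigr).
\]
Take expectations and average over a time interval whose length tends to infinity. Since \(\phi\) and \(Y\) are each stationary, we obtain \(\sum_x\E|\phi(x)|^{2p+2}\le C_pn^3\). Averaging over \((A,\alpha)\) and using translation invariance proves (b).

(c) The conditional covariance of \(\rho\) is at most the diagonal matrix \(g^2|\phi|^2\). This gives the bound on \(\rho_\Lambda\), and also \(\E\|\nabla a\|^2=\E\la\rho,G\rho\ra\lesssim g^2n^3\).

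Now let \(V\) be any vector field whose \(A\)-component is the constant \(h\in\sT\), and put \(\beta=\la\curl A,\curl h\ra\). Then \(\E[\beta\,\delta V]=\|\curl h\|^2\) by \eqref{eq:ibp}, and \(\E\beta^2\le\|\curl h\|^2\) by (a). Therefore
\begin{equation}\label{eq:pythagoras}
 \E(\delta V-\beta)^2\le\E[V(\delta V)]-\|\curl h\|^2 .
\end{equation}
If \(V\) has no other component, then \(\delta V-\beta=-g\la j,h\ra\), and the right side is at most \(Cg^2\|h\|^2\) by (b).
\end{proof}

\paragraph{The coupling.}
Let \(Z=(Z_A,Z_\alpha,Z_\phi,Z_E,Z_\pi)\) have independent Gaussian components. The first three take values in the same spaces as \(A,\alpha,\phi\), with densities proportional to \(\exp(-\frac12\la Z,G_g^{-1}Z\ra)\). The last two are standard Gaussian vectors on \(\sT\) and \(\C^\Lambda\). We set \(Z_a=0\).

\begin{proposition}[Gradient coupling]\label{prop:coupling}
There is a translation-invariant coupling of the Gibbs fields with \(Z\) such that \(\chi=(A-Z_A,\alpha-Z_\alpha,\phi-Z_\phi,a)\) satisfies
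\begin{equation}\label{eq:coupling}
 \|\nabla\chi(x)\|_2+\|E(x)-Z_E(x)\|_2+\|\pi(x)-Z_\pi(x)\|_2\lesssim g .
\end{equation}
Moreover, \(\|j_\Lambda\|_{3/2}\lesssim g\).
\end{proposition}

\begin{proof}
Let \(e^{-F}\) be the density of \((A,\alpha,\phi)\) with respect to the law of \((Z_A,Z_\alpha,Z_\phi)\). Talagrand's transport inequality \cite{Talagrand} and the Gaussian logarithmic Sobolev inequality \cite{Gross} give a coupling whose difference \(u\) satisfies
\[
 \E\la u,G_g^{-1}u\ra\le\E\la\partial F,G_g\,\partial F\ra .
\]
Up to the projections onto the three spaces, \eqref{eq:U} and \eqref{eq:divform} give
\[
 \partial_AF=-gj+O(g^2),\qquad \partial_\alpha F=O(g^2),\qquad
 \partial_\phi F=\ii g\dv\Upsilon+O(g^2).
\]
The errors are bounded in \(L^2\) at each site, by Lemma~\ref{lem:moments}. They contribute \(O(g^2n^3)\), because \(G_g\le g^{-2}\). The divergence contributes at most \(g^2\E\|\Upsilon\|^2\lesssim g^2n^3\). By Lemma~\ref{lem:moments}(c), the projected current contributes at most \(Cg^2\tr G_g\lesssim g^2n^3\). Hence \(\E\|\nabla u\|^2\lesssim g^2n^3\). We average this coupling over translations.

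Take \(Z_E\) and \(Z_\pi\) independent of these variables, and set \(E^\perp=Z_E\). Given \((A,\phi)\), the covariance of \(\pi\) is \((1+N)^{-1}\), where \(N\ge0\) and \(\tr N=g^2G(0)\|\phi\|^2\). Set \(\pi=(1+N)^{-1/2}Z_\pi\). Then \(\E\|\pi-Z_\pi\|^2\le\E\tr N\lesssim g^2n^3\). Since \(E-Z_E=-\nabla a\), Lemma~\ref{lem:moments}(c) completes the proof of \eqref{eq:coupling}.

Finally, \(j=\im(\bar\phi\nabla\phi)+O(g)\). Substitute \(\phi=Z_\phi+\chi_\phi\) in the spatial mean. After summation by parts, every term containing \(\chi_\phi\) contains its gradient, and is \(O(g)\) in \(L^{3/2}\). The Gaussian term has mean zero and variance at most \(Cn^{-6}\sum_k\omega^2(\omega^2+g^2)^{-2}\lesssim n^{-3}\).
\end{proof}

\paragraph{Local polynomials.}
A \emph{local polynomial} \(O\) is a polynomial of fixed degree in the real coordinates of the fields at finitely many fixed sites. Its coefficients may depend on the parameters but must stay bounded. We write \(\tau_xO\) for its translates and \(O(Z)\) for its value on the Gaussian fields.

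The cross-spectral densities of \(Z\) are \(O((\omega+g)^{-2})\). By Wick's formula, the component of \(\tau_xO(Z)\) in the \(i\)th Wiener chaos has spectral density bounded by a constant times the \(i\)-fold convolution of \((\omega+g)^{-2}\). Since \(gn\ge1\), the Fourier sums are comparable to integrals. These spectral densities are therefore
\begin{equation}\label{eq:spectral}
 O\bigl((\omega+g)^{-2}\bigr)\quad\text{for }i=1,\qquad
 O\bigl((\omega+g)^{-1}\bigr)\quad\text{for }i\ge2 .
\end{equation}

The next proposition is the only place where the condition \(\liminf\gamma\ge\gamma_c\) enters. It is proved in Appendix~\ref{app:condensate}.

\begin{proposition}[Absence of a condensate]\label{prop:condensate}
For every finite \(p\), \(\|\chi_A(x)\|_p+\|\chi_\phi(x)\|_p\to0\).
\end{proposition}

Consequently \(\|O-O(Z)\|_p\to0\) for every local polynomial in \(A,E,\phi,\pi\). Together with \eqref{eq:spectral}, this gives a law of large numbers for such polynomials:
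\begin{equation}\label{eq:lln}
 \Bigl\|g^3\sum_xc(x)\bigl(\tau_xO-\E O(Z)\bigr)\Bigr\|_2\longrightarrow0 .
\end{equation}
It holds uniformly over complex weights \(|c|\le1\) supported in \(|x|\le C/g\).

\subsection{Centered sums}

A \emph{profile} is a deterministic real function \(c\), depending on \(g\), such that \(|c|\le C\), \(|\nabla c|\le Cg\), and \(c(x)=0\) for \(|x|>C/g\). Put
\[
 O[c]=g^{3/2}\sum_xc(x)\tau_xO .
\]
The triangle inequality gives \(\|O[c]\|_1\lesssim g^{-3/2}\). It also shows that errors of size \(O(g^2)\) in \(L^1\) at each site contribute \(o(1)\) to such a sum. The next lemma handles errors of size \(g\) that have a cancellation.

\begin{definition}
A local polynomial in \(A,E,a,\phi,\pi\) is \emph{centered} if \(\E O(Z+u)=0\) for every constant shift \(u\) of the components \(A\), \(a\) and \(\phi\).
\end{definition}

The main example is
\begin{equation}\label{eq:odd}
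 O=P\cdot\im(\bar\eta_1\eta_2).
\end{equation}
Here \(\eta_1,\eta_2\) are point values of \(\phi\) or \(\pi\), and \(P\) is a polynomial in \(A,E,a\) and in products \(\re(\bar\eta\eta')\) of such point values. Indeed, reflect \(\C\) in a line through the origin containing the shift of \(\phi\). This preserves the shifted Gaussian law and changes the sign of \(O\).

\begin{lemma}[Centered sums]\label{lem:centered}
If \(O\) is centered, then \(\|O[c]\|_1\lesssim g^{-1/2}|\log g|^{1/2}\). In particular, \(g\,O[c]=o(1)\).
\end{lemma}

\begin{proof}
By \eqref{eq:coupling} and the moment bounds, \(\tau_xO=O(\tau_xZ+\chi(x))+O(g)\) in \(L^1\). The error contributes \(O(g^{-1/2})\).

Expand \(O(Z+u)=\sum_\beta u^\beta O_\beta(Z)\) in monomials of \(u\). Each \(O_\beta\) is again centered. In particular it has mean zero. Its first chaos component is the sum of the Gaussian coordinates, each multiplied by the expectation of the corresponding partial derivative of \(O_\beta\). For each component of \(A\) or \(\phi\), these coefficients sum to zero over the sites, because their sum is a derivative of \(\E O_\beta(Z+u)\). The first chaos thus involves only \(\nabla Z_A,\nabla Z_\phi,Z_E,Z_\pi\), and it has bounded spectral density. By \eqref{eq:spectral}, the field \(Y(x)=\tau_xO_\beta(Z)\) has spectral density \(O((\omega+g)^{-1})\).

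For \(\Theta=G_gY\) it follows that
\[
 \|\nabla\Theta(x)\|_2^2+g^2\|\Theta(x)\|_2^2\lesssim n^{-3}\sum_k(\omega+g)^{-3}\lesssim|\log g| .
\]
Gaussian hypercontractivity gives the same bound in every \(L^p\). Summation by parts gives
\[
 \sum_xc\chi^\beta Y=\sum_x\bigl(\nabla(c\chi^\beta)\cdot\nabla\Theta+g^2c\chi^\beta\Theta\bigr).
\]
By \eqref{eq:coupling} and H\"older's inequality, each of the \(O(g^{-3})\) nonzero summands has \(L^1\) norm \(O(g|\log g|^{1/2})\).
\end{proof}

\subsection{Cubic terms}

The cubic terms in the equations of motion have the form
\begin{equation}\label{eq:cubic}
 \Xi\ \wick{\re(\bar\zeta\eta)},\qquad
 \zeta\in\{\pi(x_1),M_0\phi(x_1)\},\qquad \eta\in\{\phi(x_2),\pi(x_2)\}.
\end{equation}
The gauge leg \(\Xi\) is \(A_l(x_3)\), \(E_l(x_3)\) or \(\nabla_la(x_3)\). The Wick product subtracts \(2\delta_{x_1x_2}\) for the pairs \((\pi,\pi)\) and \((M_0\phi,\phi)\), and nothing for the other two pairs. What matters is that the leg \(\zeta\) is a partial derivative of the free Hamiltonian.

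Fix \(l\), and allow at first only the gauge legs \(A_l\) and \(E_l\). A finitely supported array \(\by:(\Z^3)^3\to\R^8\), independent of \(g\), specifies a linear combination \(O_\by\) of the terms \eqref{eq:cubic}. Define
\[
 \hat\by(k_2,k_3)=\sum_{x_1,x_2,x_3}\by(x_1,x_2,x_3)e^{\ii k_2\cdot(x_2-x_1)+\ii k_3\cdot(x_3-x_1)},\qquad
 \|\by\|_\sharp=\|\hat\by\|_{L^2(m\otimes m)} .
\]

\begin{lemma}[Static cubic estimate]\label{lem:cubic}
For every profile \(c\),
\[
 \limsup\|O_\by[c]\|_1\le C\|\by\|_\sharp ,
\]
where \(C\) does not depend on \(\by\). If \(O\) is a term \eqref{eq:cubic} with gauge leg \(\nabla_la\), then \(O[c]=o(1)\).
\end{lemma}

\begin{proof}
In either case, collect the coefficients of \(M_0\phi(x)\) and \(\pi(x)\) in the leg \(\zeta\). This defines a vector field \(V=(V^\phi,V^\pi)\) in the matter variables such that
\[
 O[c]=\la M_0\phi,V^\phi\ra+\la\pi,V^\pi\ra-\tr V_0' .
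\]
Here \(V_0'\) is the Jacobian with the gauge legs held fixed; its trace is exactly the Wick subtraction. We compare this expression with \(\delta V\). We have
\[
 \partial_\phi H=M_0\phi+gM_1(A)\phi-\ii ga\pi+O(g^2),\qquad \partial_\pi H=\pi+\ii ga\phi .
\]
The terms of order \(g\), paired with \(V\), give \(g\) times sums of type \eqref{eq:odd}. The gauge legs depend on the matter variables only through \(\nabla a=g\nabla G\im(\bar\phi\pi)\). Hence \(\tr V'-\tr V_0'\) is also \(g\) times such a sum, with bounded values of \(\nabla G\) as coefficients. Lemma~\ref{lem:centered} gives \(O[c]=\delta V+o(1)\).

We estimate \(\delta V\) by \eqref{eq:ibp}. With \(\varrho=\im(\overline{V^\phi}\pi+\bar\phi V^\pi)\),
\[
\begin{aligned}
 H''(V,V)\le{}&\|DV^\phi\|^2+\|V^\pi\|^2+g^2\la\varrho,G\varrho\ra\\
 &+2g\bigl\la a,\im(\overline{V^\phi}V^\pi)\bigr\ra+Cg^2\sum_x(1+|\phi|^2)|V^\phi|^2 .
\end{aligned}
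\]
By \eqref{eq:G} and Lemma~\ref{lem:moments}, the expectation is at most \(C\sum_x\|V(x)\|_4^2\). For small \(g\), the constant depends only on the support bound of the profile.

Since \(|\nabla c|\lesssim g\), we have \(V(x)=g^{3/2}(c(x)\tau_xP+O(g))\) in every \(L^p\). Here \(P=\sum_\eta\Xi_\eta\eta\), the sum runs over finitely many matter legs, and each \(\Xi_\eta\) is linear in the gauge legs. Next, \(\tr((V')^2)\) is at most the squared Hilbert--Schmidt norm of the matter block of \(V'\). Derivatives falling on \(\eta\) contribute \(C\sum_\eta\|\Xi_\eta\|_2^2+o(1)\) to its expectation. Derivatives falling on \(\nabla a\) contribute \(O(g^2)\), because \(\sum_y|\nabla G(y)|^2=G(0)\). Thus
\[
 \E(\delta V)^2\le C\Bigl(\|P\|_4^2+\sum_\eta\|\Xi_\eta\|_2^2\Bigr)+o(1).
\]

If the gauge leg is \(\nabla_la\), the right side tends to zero by Lemma~\ref{lem:moments} and interpolation. Otherwise Proposition~\ref{prop:condensate} lets us replace the fields by \(Z\), and \(\|P(Z)\|_4\le C\|P(Z)\|_2\). The coefficients of \(P\) are the Fourier coefficients of \(\hat\by\). The Gaussian gauge and matter legs are independent, and each has limiting spectral density at most \(C\omega^{-2}\). Both terms are therefore at most \(C\|\by\|_\sharp^2+o(1)\).
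\end{proof}

We write \(F\simeq F'\) if \(\int_0^t(F-F')(\tau)\dd\tau=o(1)\) for every \(t\). By stationarity, this holds if \(F-F'=o(1)\). Also,
\begin{equation}\label{eq:coboundary}
 LY\simeq0\quad\text{whenever}\quad gY=o(1),
\end{equation}
because the time integral equals \(gY(t)-gY(0)\).

\begin{proposition}[Boltzmann--Gibbs principle]\label{prop:BG}
For every term \(O\) of the form \eqref{eq:cubic} and every profile \(c\), we have \(O[c]\simeq0\).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cubic}, we may assume \(O=O_\by\). Let \(L_0\) be the derivation
\[
 L_0A=E,\qquad L_0E=-M_0A,\qquad L_0\phi=\pi,\qquad L_0\pi=-M_0\phi .
\]
It preserves the span of each of the three kinds of legs. It also respects the Wick product. Indeed, the contractions in \(L_0\re(\overline{\pi(x)}\phi(y))\) are \(\mp2\delta_{xy}\), those in \(L_0\re(\overline{M_0\phi(x)}\pi(y))\) are \(\pm2M_0(x,y)\), and the other two pairs produce none.

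Thus \(L_0O_\by=O_{\mathsf L\by}\), where \(\mathsf L\) multiplies \(\hat\by\) by an \(8\times8\) matrix of trigonometric polynomials. This matrix is the tensor sum of three \(2\times2\) matrices, and its eigenvalues are
\[
 \ii\bigl(\pm\omega(k_2+k_3)\pm\omega(k_2)\pm\omega(k_3)\bigr).
\]
At \(k_2=k_3=(2\pi/3,0,0)\) the three frequencies are equal and positive, so no eigenvalue vanishes. The determinant is therefore a nonzero trigonometric polynomial, and \(\mathsf L\) is invertible almost everywhere.

It follows that \(\mathsf L\) maps the trigonometric polynomials onto a dense subspace of \(L^2(m\otimes m;\C^8)\). To see this, let \(h\) be orthogonal to the range. The finite measure \(\mathsf L^*h\dd m\dd m\) then has vanishing Fourier coefficients. Since \(m\) is absolutely continuous, \(h=0\). Taking real parts of Fourier coefficients, we find for each \(\eps>0\) a real array \(\by'\) with \(\|\by-\mathsf L\by'\|_\sharp\le\eps\).

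By \eqref{eq:motion}, the difference \(L(O_{\by'}[c])-O_{\mathsf L\by'}[c]\) consists of three kinds of terms:
\begin{itemize}[leftmargin=2em]
\item cubic sums with gauge leg \(\nabla_la\), coming from \(LA\);
\item \(g\) times sums of type \eqref{eq:odd}, coming from \(gj\), \(gM_1(A)\phi\), \(\ii ga\phi\) and \(\ii ga\pi\);
\item errors of size \(O(g^2)\) per site, including those containing \(gj_\Lambda\).
\end{itemize}
All three are \(o(1)\). Lemma~\ref{lem:cubic} and \eqref{eq:coboundary} now give \(O_{\mathsf L\by'}[c]\simeq0\). Applying Lemma~\ref{lem:cubic} to \(\by-\mathsf L\by'\), we conclude that
\[
 \limsup\Bigl\|\int_0^tO_\by[c](\tau)\dd\tau\Bigr\|_1\le C|t|\eps .\qedhere
\]
\end{proof}

\subsection{Equal-time fluctuations}

\paragraph{Band matrices.}
We call a matrix a band matrix if it has finitely many nonzero diagonals and their real and imaginary parts are profiles. For matrices, \(O(g^i)\) denotes an error with the same kind of support and entries of size \(O(g^i)\). Taylor expansion at the midpoint gives
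\begin{equation}\label{eq:weyl}
\begin{gathered}
 {[M_0,\Op(\sigma)]}=-2\ii g\Op(\sin k\cdot\nabla_X\sigma)+O(g^3),\\
 M_0\Op(\sigma)+\Op(\sigma)M_0=2\Op(\omega^2\sigma)+O(g^2),\\
 M_0\Op(\sigma)M_0=\Op(\omega^4\sigma)+O(g^2).
\end{gathered}
\end{equation}
Let \(\eta,\eta'\in\{\phi,\pi\}\). If \(K\) is a real band matrix, then \(\la\eta,K\eta'\ra\) is a sum of terms \(\re(\bar\eta_1\eta_2)\) with profile coefficients. If \(K\) is imaginary, it is such a sum of terms \(\im(\bar\eta_1\eta_2)\).

For \(r=\omega^2\tilde r\) with \(\tilde r\in\cS_+\), put \(R=\Op(\tilde r)M_0\). By \eqref{eq:weyl}, \(R-\Op(r)\) is \(g\) times a real band matrix, up to \(O(g^2)\). Lemma~\ref{lem:centered} therefore gives
\begin{equation}\label{eq:R}
 g^{3/2}\la\ii R\phi,\pi\ra=\cW(r)+o(1).
\end{equation}

We call \(f\) a \emph{curl} if \(f=\curl h\) with \(h\in C_c^\infty(\R^3;\R^3)\). In that case we set
\[
 f_g=g^{-1}\curl^*\bigl(h(g\,\cdot)\bigr)\in\sT,\qquad \cJ(f)=g^{3/2}\la j,f_g\ra .
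\]
Then \(f_g=f(g\,\cdot)+O(g)\) and \(g^{-1}\curl f_g=(\curl f)(g\,\cdot)+O(g)\). By Lemma~\ref{lem:moments}(a), such deterministic \(O(g)\) changes of a test function change \(\cE\) and \(\cB\) by \(o(1)\). Below, norms of symbols without a subscript are taken in \(L^2(\mathrm dX\dd k)\).

\begin{lemma}[Central limit theorem for divergences]\label{lem:clt}
Let \(e\) and \(f\) be curls, let \(s_1,s_2\in\cS_-\), and let \(r\in\omega^2\cS_+\). Put \(\kappa=\int r\dd m\) and
\[
 F=\cE(e)-\cB(\curl f)-\cJ(f)+\cW^\phi(s_1)+\cW^\pi(s_2)+\cW(r)+g^{5/2}\la a,\kappa(g\,\cdot)\ra .
\]
Then \(F\) converges in law to a centered Gaussian variable with variance
\[
 \sigma^2=\|e\|^2+\|\curl f\|^2+4\|s_1-\omega^{-1}v\cdot f\|^2+4\|s_2\|^2+\|r\|_m^2+\|\kappa\|_{\dot H^{-1}}^2,
\]
and \(\limsup\|F\|_1\le\sigma\). Moreover,
\begin{equation}\label{eq:current}
 \limsup\|\cJ(f)-\cW^\phi(s_1)\|_1\le2\|s_1-\omega^{-1}v\cdot f\| .
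\end{equation}
\end{lemma}

\begin{proof}
Put \(S_i=\Op(s_i)\). In the coordinates \((A,E^\perp,\phi,\pi)\), let
\[
 V=g^{3/2}\bigl(g^{-1}f_g,\ e_g,\ S_1\phi,\ S_2\pi+\ii R\phi\bigr).
\]
Since \(\tr V'=0\), we have \(\delta V=VH\). The derivative of the Coulomb energy \(\frac12\la\rho,G\rho\ra\) along \(V\) is \(g^{5/2}\la a,\varrho\ra\), where
\[
 \varrho=\im\bigl(\overline{S_1\phi}\,\pi+\bar\phi S_2\pi\bigr)+\re(\bar\phi R\phi)=\kappa(g\,\cdot)+\varrho' .
\]
The term \(\varrho'\) is a finite sum of profiles times Wick products as in \eqref{eq:cubic}. After a constant shift of \(Z_\phi\), the Gaussian mean of such a product is a constant \(O(g^2)\) independent of the shift. Once this constant is subtracted, its product with \(a\) is centered. Lemma~\ref{lem:centered} gives \(g^{5/2}\la a,\varrho'\ra=o(1)\). The scalar potential contributes \(O(g^2)\) per site. With \eqref{eq:R}, this shows that \(\delta V=F+o(1)\).

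We claim that \(V(VH)\to\sigma^2\) in \(L^1\). The terms \(\frac12\|E^\perp\|^2\) and \(\frac12\|B\|^2\) give \(\|e\|^2\) and \(\|\curl f\|^2\), and the scalar potential gives \(O(g^2)\). For the other local terms we use \eqref{eq:lln}. In the limit, \(Z_\phi\) and \(Z_\pi\) have complex spectral densities \(2\omega^{-2}\) and \(2\). The term \(\frac12\|\pi\|^2\) thus gives \(4\|s_2\|^2+\|r\|_m^2\), and \(\frac12\la\phi,M\phi\ra\) gives
\[
 \iint\frac{\partial_\theta^2\bigl(e^{2\theta s_1}\omega^2(k-\theta f)\bigr)\big|_{\theta=0}}{\omega^2(k)}\dd k\dd X
 =\iint\Bigl(4s_1^2-\frac{8s_1f\cdot\sin k}{\omega^2}+\sum_l\frac{2f_l^2\cos k_l}{\omega^2}\Bigr)\dd k\dd X .
\]
The function \(\omega^{-2}\sin k_l\) belongs to \(W^{1,1}(\T^3)\). Integrating its \(k_l\)-derivative yields the Ward identity
\begin{equation}\label{eq:ward}
 \int\frac{\cos k_l}{\omega^2}\dd k=2\int\frac{\sin^2k_l}{\omega^4}\dd k .
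\end{equation}
So the preceding integral equals \(4\|s_1-\omega^{-1}v\cdot f\|^2\).

The Coulomb energy gives \(g^5\la\varrho,G\varrho\ra+O(g)\). By \eqref{eq:lln}, \(g^3\widehat{\varrho'}(k)\to0\) in \(L^2\), uniformly in \(k\). We split the Fourier sum as in \eqref{eq:G}, taking expectations mode by mode, and let \(K\to\infty\) last. This gives \(g^5\E\la\varrho',G\varrho'\ra\to0\). Since \(gn\to\infty\), the Riemann sum \(g^5\la\kappa(g\,\cdot),G\kappa(g\,\cdot)\ra\) converges to \(\|\kappa\|_{\dot H^{-1}}^2\). The claim follows.

By \eqref{eq:ibp}, \(\E(\delta V)^2\to\sigma^2\). The characteristic function \(\varphi(\theta)=\E e^{\ii\theta\delta V}\) satisfies
\[
 \varphi'(\theta)=-\theta\,\E\bigl[V(\delta V)e^{\ii\theta\delta V}\bigr]=-\theta\sigma^2\varphi(\theta)+o(1)
\]
locally uniformly in \(\theta\). This proves convergence in law. Finally, \eqref{eq:current} follows from \eqref{eq:pythagoras} with \(e=s_2=r=0\).
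\end{proof}

\paragraph{Extension to all test vectors.}
Let \(\fB\) be the space of sequences of observables that are bounded in \(L^1(\mu)\), modulo null sequences. It is a Banach space with norm \(\limsup\|\cdot\|_1\). For \(\xi\in\cD\), let \(\iota\xi\in\fB\) be the class of \(\cX(\xi)\).

\begin{proposition}[Equal-time limit]\label{prop:static}
The map \(\iota\) extends to a bounded linear map \(\cH\to\fB\) that vanishes on \(\cH_0^\perp\). For every \(\xi\in\cH\), the sequence \(\iota\xi\) converges in law to a centered Gaussian variable with variance \(\|\mathsf P_0\xi\|^2\).
\end{proposition}

\begin{proof}
Lemma~\ref{lem:moments}(a) bounds \(\cE\) and \(\cB\). Lemma~\ref{lem:clt} bounds \(\cW(2\omega s)\), since \(8\|s\|^2=\|2\omega s\|_m^2\). For \(r\in\cS_+\), conditioning on \((A,\phi)\) gives
\[
 \E\cW(r)^2\le g^3\E\|\Op(r)\phi\|^2\longrightarrow\|r\|_m^2 .
\]
So \(\iota\) is bounded.

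For scalar \(f,h\in C_c^\infty(\R^3)\), the Gauss law in \eqref{eq:motion} gives
\[
 \cE(\nabla f)+\cW(f)=g^{1/2}\rho_\Lambda\sum_xf(gx)+o(1).
\]
The first term on the right is \(O((gn)^{-3/2})\) in \(L^2\). Also \(\cB(\nabla h)=o(1)\), because \(B\) is a lattice curl. Thus \(\iota\) vanishes on \(\cH_0^\perp\).

For \(\kappa\in C_c^\infty(\R^3)\), put \(e_\kappa=-\nabla(-\Delta)^{-1}\kappa\). We claim that \(g^{5/2}\la a,\kappa(g\,\cdot)\ra\) represents \(\iota(e_\kappa,0,0)\). If \(\kappa=-\Delta\psi\) with \(\psi\in C_c^\infty\), this follows from \(E=E^\perp-\nabla a\) and summation by parts. Such \(\kappa\) are dense in \(\dot H^{-1}\). Both sides are continuous in that norm, by Lemma~\ref{lem:moments}(a), so the claim holds in general.

Now consider the vectors
\begin{equation}\label{eq:dense}
 \xi=(e+e_\kappa,\ -\curl f,\ r+2\omega s)\in\cH_0,
\end{equation}
with \(e,f,r,\kappa\) as in Lemma~\ref{lem:clt} and \(s\in\cS_-\). Choose \(s'\in\cS_-\) close to \(\omega^{-1}v\cdot f\), and apply the lemma with \(s_1=s'-s\) and \(s_2=-s\). By \eqref{eq:current}, \(F\) is close to \(\iota\xi\) in \(\fB\), while \(\sigma^2\) is close to \(\|\xi\|^2\). Characteristic functions are Lipschitz with respect to the \(L^1\) norm. The assertion therefore holds for the vectors \eqref{eq:dense} and for their limits.

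It remains to show that these vectors are dense in \(\cH_0\). Let \((E,B,W)\in\cH_0\) be orthogonal to them. Then \(B=0\), \(W\) is even in \(k\), and \(E=-\nabla u\) with \(u\in\dot H^1\). Since \(\la E,e_\kappa\ra=\int u\kappa\), we have \(\iint(u+W)r\dd m\dd X=0\) for all \(r\in\omega^2\cS_+\). Hence \(W=-u\), and so \(u\in L^2\). The constraint becomes \((-\Delta+2\Sigma)u=0\), which forces \(u=0\).
\end{proof}

\subsection{Equations of motion and completion of the proof}

\paragraph{Equipartition.}
For \(s\in\cS_-\) and \(S=\Op(s)\), equation \eqref{eq:motion} gives
\[
 L\la S\phi,\pi\ra=\la S\pi,\pi\ra-\la S\phi,M\phi\ra-g^2\la S\phi,Q\phi\ra+g\la\ii[S,a]\phi,\pi\ra .
\]
The commutator \([S,a]\) involves only \(\nabla a\). The last two terms are therefore \(O(g^2)\) per site. Also \(g^{5/2}\la S\phi,\pi\ra=o(1)\) by Lemma~\ref{lem:centered}. From \eqref{eq:coboundary} we obtain
\begin{equation}\label{eq:equipartition}
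 \cW^\phi(s)\simeq\cW^\pi(s)\simeq-\cW(\omega s).
\end{equation}

\begin{lemma}[The Vlasov equation]\label{lem:vlasov}
Let \(w\in\omega^2\cS_++\omega^5\cS_-\) and \(\xi=(0,0,w)\). Then \(\cG\xi\in\cD\), and
\begin{equation}\label{eq:weak}
 \cX(t,\xi)-\cX(0,\xi)=\int_0^t\cX(\tau,\cG\xi)\dd\tau+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Note that the total Wick subtraction in \(\la\pi,K\pi\ra\) or in \(\la M_0\phi,K\phi\ra\) is \(2\re\sum_xK(x,x)\).

\emph{Even symbols.} Let \(w=r=\omega^2\tilde r\) and \(R=\Op(\tilde r)M_0\). By \eqref{eq:R}, we may replace \(\cW(r)\) by \(g^{3/2}\la\ii R\phi,\pi\ra\). Since \(\Op(\tilde r)\) is Hermitian, \(\la\ii R\phi,M_0\phi\ra=0\). Hence
\[
 L\la\ii R\phi,\pi\ra=\la\ii R\pi,\pi\ra-\bigl\la\ii R\phi,(M-M_0+g^2Q)\phi\bigr\ra-g\la[R,a]\phi,\pi\ra .
\]
The derivative in macroscopic time is \(g^{1/2}\) times this expression.

By \eqref{eq:weyl} and \eqref{eq:equipartition}, the first term contributes
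\[
 -\cW^\pi(\sin k\cdot\nabla_X\tilde r)+o(1)\simeq\cW(\omega\sin k\cdot\nabla_X\tilde r)=\cW(v\cdot\nabla_Xr).
\]
The term containing \(M_1(A)\) is a sum of cubic terms \eqref{eq:cubic} plus its Wick subtraction. That subtraction is a multiple of the imaginary part of the trace of \(\Op(\tilde r)M_1(A)\). It vanishes, since both matrices are Hermitian. The terms containing \(M_2(A)\) and \(Q\) are \(g\) times sums of type \eqref{eq:odd}, and the Taylor remainder is \(O(g^2)\) per site. The last term is a cubic sum with gauge leg \(\nabla a\). Proposition~\ref{prop:BG} and Lemma~\ref{lem:centered} remove all of these. Since \(\int vr\dd m=0\), we obtain \eqref{eq:weak}.

\emph{Odd symbols.} Let \(w=2\omega s\) with \(s=\omega^4\tilde s\), and put \(S=M_0\Op(\tilde s)M_0\). This matrix is Hermitian and imaginary. By \eqref{eq:weyl}, \(\cW(w)=-g^{3/2}Y+o(1)\), where
\[
 Y=\la S\pi,\pi\ra+\la S\phi,M\phi\ra .
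\]
Gauge covariance gives \(L(M\phi)=M\pi+\dot M\phi+\ii gaM\phi\), where \(\dot M\) is the derivative of \(M\) with respect to \(A\) in the direction \(E\). Therefore
\begin{equation}\label{eq:LY}
\begin{aligned}
 LY={}&\la\pi,[M,S]\phi\ra+\la S\phi,\dot M\phi\ra-2g^2\la S\pi,Q\phi\ra\\
 &+g\la\pi,\ii[S,a]\pi\ra+g\la\ii[S,a]\phi,M\phi\ra .
\end{aligned}
\end{equation}
We multiply by \(-g^{1/2}\) and expand \(M\) and \(\dot M=gM_1(E)+O(g^2)\) by \eqref{eq:M}.

The term with \([M_0,S]\) gives \(\cW(2\sin k\cdot\nabla_Xs)+o(1)\), and \(2\sin k\cdot\nabla_Xs=v\cdot\nabla_Xw\). The terms of order \(g^2\) in \eqref{eq:LY} all have imaginary matrices, so they give \(g\) times sums of type \eqref{eq:odd}. Higher orders are \(O(g^2)\) per site.

The terms of order \(g\) in \eqref{eq:LY} are
\[
 \la\pi,[M_1(A),S]\phi\ra,\qquad \la\pi,\ii[S,a]\pi\ra,\qquad
 \la M_0\phi,\ii[S,a]\phi\ra,\qquad \la M_0\phi,\Op(\tilde s)M_0M_1(E)\phi\ra .
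\]
Their matrices are real, so Proposition~\ref{prop:BG} replaces each of them by its Wick subtraction. The first has none. The subtractions of the second and third vanish, because \([S,a]\) has zero diagonal. The subtraction of the fourth is
\[
 \sum_xE(x)\cdot\Bigl(-4\int\tilde s(gx,k)\,\omega^2\sin k\dd k+O(g)\Bigr),
\]
with a deterministic error supported on \(O(g^{-3})\) sites. Since \(4\int\tilde s\,\omega^2\sin k\dd k=\int vw\dd m\), this contributes \(\cE(\int vw\dd m)+o(1)\). This proves \eqref{eq:weak}.
\end{proof}

\paragraph{Maxwell's equations.}
The identity \(LB=-\curl E\) gives \eqref{eq:weak} for \(\xi=(0,b,0)\). For \(\xi=(\nabla f,0,f)\), equation \eqref{eq:weak} holds because \(\iota\xi=0\) and \(\cG\xi=0\). If \(e\) is a curl, then \eqref{eq:motion} gives
\[
 g^{-1}L\bigl(g^{3/2}\la E,e_g\ra\bigr)=\cB(\curl e)+\cJ(e)+o(1).
\]
Choose \(s\in\cS_-\) close to \(\omega^{-1}v\cdot e\). Then \(\omega s\) is close to \(v\cdot e\) in \(L^2(\mathrm dX\dd m)\). By \eqref{eq:current}, \(\cJ(e)\) is close to \(\cW^\phi(s)\) in \(\fB\), and \(\cW^\phi(s)\simeq-\cW(\omega s)\).

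Let \(\cD_0\) be the span of the vectors in Lemma~\ref{lem:vlasov} and of the three kinds of vectors just considered. We have shown the following. For every \(\xi\in\cD_0\) and \(\eps>0\), there is \(\xi'\in\cD\) with \(\|\xi'-\cG\xi\|\le\eps\) such that, for all \(t\),
\begin{equation}\label{eq:approx}
 \limsup\Bigl\|\cX(t,\xi)-\cX(0,\xi)-\int_0^t\cX(\tau,\xi')\dd\tau\Bigr\|_1\le\eps|t| .
\end{equation}

The space \(\cD_0\) is dense in \(\cH^1\). For the third component, this follows from the density of trigonometric polynomials in \(L^2\) of a finite measure, and from \(\omega>0\) almost everywhere. For the first component, sums of curls and gradients include \(\Delta C_c^\infty\), which is dense in \(H^1\). Thus \(\cD_0\) is a core for \(\cG\).

\paragraph{Completion of the proof.}
The flow at microscopic time \(t/g\) induces a group of isometries \(\mathsf U_t\) of \(\fB\). Let \(\fB_c\) be the closed invariant subspace of vectors with continuous orbits. Let \(\mathcal L\) be the generator of the group on \(\fB_c\).

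By \eqref{eq:approx}, the orbit of \(\iota\xi\) is Lipschitz for \(\xi\in\cD_0\). By density, \(\iota\cH\subset\fB_c\). For \(t>0\), \eqref{eq:approx} and the reverse Fatou lemma give
\[
 \|\mathsf U_t\iota\xi-\iota\xi-t\,\iota\cG\xi\|_\fB
 \le C\eps t+\int_0^t\|\mathsf U_\tau\iota\xi'-\iota\xi'\|_\fB\dd\tau .
\]
Divide by \(t\), let \(t\to0\), and then let \(\eps\to0\). We obtain \(\mathcal L\iota\xi=\iota\cG\xi\) on \(\cD_0\). Since \(\mathcal L\) is closed, this identity extends to the domain of \(\cG\). For \(\xi\) in that domain, \(\mathsf U_{-t}\iota e^{t\cG}\xi\) has derivative zero. Hence
\[
 \mathsf U_t\,\iota=\iota\,e^{t\cG}\qquad\text{on }\cH .
\]

Part (i) of Theorem~\ref{thm:main} now follows from the boundedness of \(\iota\). A linear combination \(\sum_i\theta_i\cX(t_i,\xi_i)\) represents \(\iota(\sum_i\theta_ie^{t_i\cG}\xi_i)\). So part (ii) follows from Proposition~\ref{prop:static} and the Cram\'er--Wold theorem. Lemma~\ref{lem:moments}(a) and stationarity give the uniform integrability needed for part (iii). \qed

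\section{The Volterra response}\label{sec:volterra}

We now return to the Volterra multiplier of the introduction and identify it in the response of the nonlinear system.

\begin{corollary}[Response to an electromagnetic perturbation]\label{cor:response}
Let Assumption~\ref{ass:regime} hold, and let \(e_0,b_0\in C_c^\infty(\R^3;\R^3)\) be divergence free. Start \eqref{eq:motion} from the probability measure proportional to \(e^{\cE(e_0)+\cB(b_0)}\mu\). Then the means of \(\cE(t,e)\) and \(\cB(t,b)\) converge to \(\la E(t),e\ra\) and \(\la B(t),b\ra\), where
\[
 \partial_tB=-\curl E,\qquad
 \partial_tE=\curl B-\int_0^t\mathsf K(t-\tau,-\ii\nabla)E(\tau)\dd\tau,\qquad (E,B)(0)=(e_0,b_0),
\]
and \(\mathsf K\) is the kernel \eqref{eq:K}.
\end{corollary}

\begin{proof}
Put \(\xi_0=(e_0,b_0,0)\in\cH_0\) and \(\xi=(e,b,0)\). Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:moments}(a) give
\[
 \frac{\E\bigl[\cX(t,\xi)e^{\cX(0,\xi_0)}\bigr]}{\E e^{\cX(0,\xi_0)}}
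 \longrightarrow\la\xi,e^{-t\cG}\xi_0\ra_\cH .
\]
The vector \(e^{-t\cG}\xi_0\) solves \eqref{eq:VM} with \(W(0)=0\). Hence
\[
 W(t,X,k)=\int_0^tv\cdot E\bigl(\tau,X-(t-\tau)v\bigr)\dd\tau .
\]
Insert this into the equation for \(E\), and use that \(v\) is odd and \(m\) is even.
\end{proof}

In the Laplace variable \(z\), the polarization tensor is
\[
 \Pi(z,q)=z\int_0^\infty e^{-zt}\mathsf K(t,q)\dd t=\int v\otimes v\,\frac{z}{z+\ii v\cdot q}\dd m .
\]
Up to normalization, this is the lattice hard thermal loop of \cite{BMS,Arnold}. The following properties were found in those papers for the formal effective theory. We include the short proofs in our normalization.

\begin{proposition}[Plasma frequency, screening and anisotropy]
The limit in Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The squared plasma frequency is \(\Sigma-\frac16\), in the sense that \(\mathsf K(t,0)=(\Sigma-\frac16)\,\mathrm{Id}\).
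\item The squared Debye mass is \(2\Sigma\), in the sense that the equal-time covariance of the electric field has symbol
\[
 \mathrm{Id}-\frac{q\otimes q}{|q|^2+2\Sigma}.
\]
\item The kernel \(\mathsf K\) is not covariant under rotations.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:ward}, \(\int v_l^2\dd m=\int\omega^{-2}\cos k_l\dd k\). Now use cubic symmetry and \(\sum_l\cos k_l=3-\omega^2/2\).

(b) At frequency \(q\), the Gauss constraint removes the component along \((\ii q,0,1)\). This vector has squared norm \(|q|^2+m(\T^3)=|q|^2+2\Sigma\).

(c) The trace of \(\mathsf K(1,\cdot)\) is the Fourier transform of the image of \(|v|^2m\) under \(v\). If \(\mathsf K\) were covariant, this image would be rotation invariant. We have
\[
 1-|v|^2=\omega^{-2}\sum_l(1-\cos k_l)^2\ge\omega^2/12 .
\]
For small \(k=|k|\theta\), the left side is \(\frac14|k|^2\sum_l\theta_l^4+O(|k|^4)\), and \(v=\theta+O(|k|^2)\). Near the origin, \(m\) is asymptotic to a multiple of \(\mathrm d|k|\dd\theta\). Condition the image measure on \(1-|v|^2<\delta\) and let \(\delta\to0\). The direction of \(v\) then has limiting density proportional to \((\sum_l\theta_l^4)^{-1/2}\), which is not constant.
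\end{proof}

\appendix

\section{Absence of a condensate}\label{app:condensate}

We prove Proposition~\ref{prop:condensate} using only Lemma~\ref{lem:moments}, Proposition~\ref{prop:coupling} and \eqref{eq:spectral}. All fields have bounded moments at each site. It is therefore enough to prove convergence in \(L^2\), and every \(o(1)\) at a single site below holds in each \(L^p\).

\subsection{Local averages}
Let \(\ell=g^{-3/4}\) and \(P=e^{\ell^2\Delta}\). By \eqref{eq:coupling},
\[
 \|\chi(x)-P\chi(x)\|_2\lesssim\ell g\longrightarrow0 .
\]
By their covariance bounds, the fields \(PZ_A\), \(PZ_\alpha\), \(PZ_\phi\), \(PA\) and \(P\alpha\) are \(O(\ell^{-1/2})\) in \(L^2\) at each site. Consequently
\[
 \chi_A=o(1),\qquad \chi_\alpha=o(1),\qquad \chi_\phi=u+o(1),\qquad\text{where }u=P\phi .
\]
It remains to show that \(u\to0\).

Let \(O\) be a local polynomial in \(A,\alpha,\phi\). Let \(\bar O(z)\) be its Gaussian mean after \(Z_\phi\) has been shifted by the constant \(z\in\C\). We claim that
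\begin{equation}\label{eq:average}
 \sum_yP(x,y)\tau_yO=\bar O(u(x))+o(1).
\end{equation}
Indeed, \(\|\chi_\phi(y)-u(x)\|_2\lesssim g|x-y|+o(1)\), and the probability kernel \(P(x,\cdot)\) has first moment \(O(\ell)\). We may therefore replace the fields in \eqref{eq:average} by \((Z_A,Z_\alpha,Z_\phi+u(x))\). Expand in powers of \(u(x)\). By \eqref{eq:spectral}, the average of each Gaussian coefficient differs from its mean by \(O(\ell^{-1/2})\) in \(L^2\). This proves \eqref{eq:average}.

\subsection{The virial identity}
By \eqref{eq:M}, \eqref{eq:divform} and \eqref{eq:U},
\[
 \partial_\phi U=M_0\phi+\ii g\dv\Upsilon+g^2\cN+O(g^3),\qquad
 \cN=M_2(A)\phi+(\gamma+\alpha^2+\lambda|\phi|^2)\phi .
\]
We have \(\E|Z_A(x)|^2\to2\Sigma\), \(\E Z_\alpha(x)^2\to\Sigma\) and \(\E|Z_\phi(x)|^2\to2\Sigma\). Also,
\[
 \E\bigl[|Z_\phi+z|^2(Z_\phi+z)\bigr]=\bigl(|z|^2+2\E|Z_\phi|^2\bigr)z .
\]
Hence \eqref{eq:average} gives
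\[
 P\Upsilon=o(1),\qquad P\cN=\bigl(\gamma-\gamma_c+\lambda|u|^2\bigr)u+o(1).
\]

Integrate by parts under \(e^{-U}\) along the vector field \(P^2\phi\). Since \(\ell\le n\) and \(\ell^{-3}=g^{9/4}\), we get
\[
 \E\la u,P\partial_\phi U\ra=2\sum_ke^{-2\ell^2\omega^2}\lesssim n^3\ell^{-3}=o(g^2n^3).
\]
The first two terms of \(\partial_\phi U\) contribute
\[
 \|\nabla u\|^2-g\la\nabla u,\ii P\Upsilon\ra\ge-\tfrac14g^2\|P\Upsilon\|^2 ,
\]
and the expectation of the right side is \(o(g^2n^3)\). Dividing by \(g^2n^3\), we obtain
\[
 (\gamma-\gamma_c)\,\E|u(x)|^2+\lambda\,\E|u(x)|^4\le o(1).
\]
Since \(\liminf\gamma\ge\gamma_c\) and \(\lambda>0\), it follows that \(u(x)\to0\) in \(L^4\). \qed

\begin{thebibliography}{99}

\bibitem{ANW} G.~Aarts, B.-J.~Nauta and C.~G.~van Weert, \emph{Divergences in real-time classical field theories at non-zero temperature}, Phys. Rev. D \textbf{61} (2000), 105002.

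\bibitem{Arnold} P.~Arnold, \emph{Hot B violation, the lattice, and hard thermal loops}, Phys. Rev. D \textbf{55} (1997), 7781--7796.

\bibitem{BI} J.-P.~Blaizot and E.~Iancu, \emph{The quark-gluon plasma: collective dynamics and hard thermal loops}, Phys. Rep. \textbf{359} (2002), 355--528.

\bibitem{BMS} D.~B\"odeker, L.~McLerran and A.~Smilga, \emph{Really computing nonperturbative real time correlation functions}, Phys. Rev. D \textbf{52} (1995), 4675--4690.

\bibitem{BP} E.~Braaten and R.~D.~Pisarski, \emph{Soft amplitudes in hot gauge theories: a general analysis}, Nucl. Phys. B \textbf{337} (1990), 569--634.

\bibitem{BH} W.~Braun and K.~Hepp, \emph{The Vlasov dynamics and its fluctuations in the \(1/N\) limit of interacting classical particles}, Comm. Math. Phys. \textbf{56} (1977), 101--113.

\bibitem{BR} B.~Bringmann and I.~Rodnianski, \emph{Well-posedness of a gauge-covariant wave equation with space-time white noise forcing}, arXiv:2302.14271.

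\bibitem{BrRo} T.~Brox and H.~Rost, \emph{Equilibrium fluctuations of stochastic particle systems: the role of conserved quantities}, Ann. Probab. \textbf{12} (1984), 742--759.

\bibitem{BFS} D.~Brydges, J.~Fr\"ohlich and E.~Seiler, \emph{On the construction of quantized gauge fields. I. General results}, Ann. Physics \textbf{121} (1979), 227--284.

\bibitem{DPD} G.~Da Prato and A.~Debussche, \emph{Strong solutions to the stochastic quantization equations}, Ann. Probab. \textbf{31} (2003), 1900--1916.

\bibitem{DH} Y.~Deng and Z.~Hani, \emph{Full derivation of the wave kinetic equation}, Invent. Math. \textbf{233} (2023), 543--724.

\bibitem{DJ} M.~Duerinckx and P.-E.~Jabin, \emph{Singular mean-field limits for fluctuations around equilibrium}, arXiv:2605.28979.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{GH} M.~Gubinelli and M.~Hofmanov\'a, \emph{A PDE construction of the Euclidean \(\Phi^4_3\) quantum field theory}, Comm. Math. Phys. \textbf{384} (2021), 1--75.

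\bibitem{GKO} M.~Gubinelli, H.~Koch and T.~Oh, \emph{Paracontrolled approach to the three-dimensional stochastic nonlinear wave equation with quadratic nonlinearity}, J. Eur. Math. Soc. \textbf{26} (2024), 817--874.

\bibitem{LLLOT} G.~Li, J.~Li, S.~Liu, T.~Oh and N.~Tzvetkov, \emph{Probabilistic well-posedness of dispersive PDEs beyond variance blowup II: quadratic nonlinear wave equation}, arXiv:2611.30936.

\bibitem{LS} J.~Lukkarinen and H.~Spohn, \emph{Weakly nonlinear Schr\"odinger equation with random initial data}, Invent. Math. \textbf{183} (2011), 79--188.

\bibitem{Mielke} A.~Mielke, \emph{Macroscopic behavior of microscopic oscillations in harmonic lattices via Wigner--Husimi transforms}, Arch. Ration. Mech. Anal. \textbf{181} (2006), 401--448.

\bibitem{NP} I.~Nourdin and G.~Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{OO} T.~Oh and M.~Okamoto, \emph{Comparing the stochastic nonlinear wave and heat equations: a case study}, Electron. J. Probab. \textbf{26} (2021), arXiv:1908.03490.

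\bibitem{Spohn} H.~Spohn, \emph{Large Scale Dynamics of Interacting Particles}, Springer, 1991.

\bibitem{Talagrand} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

\bibitem{ZhaoColor} G.~Zhao, \emph{Color--phase separation for mixed random operators in two-speed stochastic Klein--Gordon systems}, arXiv:2604.21884.

\bibitem{Zhao} G.~Zhao, \emph{Random tensor estimates and deterministic diagonal resolutions for mixed paracontrolled operators}, arXiv preprint, June 2026.

\end{thebibliography}

\end{document}
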